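\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title[On the Density of Nonuniqueness and Instability]{On the Density of Nonuniqueness and Instability in Semilinear Tracking-Type Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K40, 49J20, 49K20, 41A65}
\keywords{optimal control, nonuniqueness, continuous selection, generic well-posedness, semilinear equations}

\begin{document}

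\begin{abstract}
We consider $L^2$-tracking problems with distributed control for the semilinear Poisson equation in dimension $d\ge2$ and the semilinear heat equation in dimension $d\ge1$. The nonlinearity $f$ is nondecreasing, locally Lipschitz, and of subcritical growth. We determine exactly when the data $(y_d,u_d)\in L^2\times L^2$ with several global solutions are dense, and when they are nowhere dense. Let $n=d$ in the elliptic and $n=d+2$ in the parabolic case. These data are nowhere dense if and only if $f'$ is locally Lipschitz and, for $n\ge4$, $f''$ obeys an explicit bound. For $n\ge13$, the bound forces $f$ to be linear. For $n\ge4$, there is no intermediate behavior: either the problem is uniquely solvable and locally Lipschitz stable on an open dense set of data, or nonuniqueness is dense and not even local solutions can be selected continuously on any nonempty open set. For $n\in\{2,3\}$, the latter happens if and only if $f$ is not $C^{1,1}$ near zero.
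\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The subject of this paper is the size of the set of data $(y_d,u_d)$ for which the optimal control problem
\begin{equation}\tag{P}\label{P}
\min_{(y,u)\in X\times L^2(D)}\ \frac12\|y-y_d\|_{L^2(D)}^2+\frac\nu2\|u-u_d\|_{L^2(D)}^2
\quad\text{s.t. } Ay+f(y)=u
\end{equation}
has more than one global solution. We work in the following setting throughout.

\begin{assumption}\label{ass}~
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item $\Omega\subset\R^d$ is a bounded domain of class $C^2$, and $\nu>0$ is fixed.
\item In the \emph{elliptic case}, $d\ge2$, $n:=d$, $D:=\Omega$, $A:=-\Delta$, and $X:=H^2(\Omega)\cap H_0^1(\Omega)$. In the \emph{parabolic case}, $d\ge1$, $n:=d+2$, $D:=(0,T)\times\Omega$ with $T>0$, $A:=\partial_t-\Delta$, and
\[
X:=\{y\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\mid y(0)=0\}.
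\]
\item The datum $z=(y_d,u_d)$ ranges over $Z:=H\times H$, where $H:=L^2(D)$.
\item $f\colon\R\to\R$ is nondecreasing and locally Lipschitz with $f(0)=0$. If $n\ge4$, then $f$ has subcritical growth: $f'(s)\le C(1+|s|)^a$ a.e.\ for some $C,a>0$ with $(n-4)a<4$.
\end{enumerate}
\end{assumption}

We denote the set of all $z\in Z$ for which \eqref{P} has several global solutions by $\E$. Pighin \cite{Pig20} constructed semilinear elliptic tracking problems with two global solutions. Christof and Hafemeyer \cite{CH22} then proved that nonuniqueness occurs for every non-affine, weak-to-weak continuous control-to-state map, and that global solutions cannot be selected continuously on the whole data space. For \eqref{P}, this means that $\E\neq\emptyset$ unless $f$ is linear. They point out in \cite[Section 4]{CH22} that their results leave open how often nonuniqueness is encountered.

General theory gives only part of an answer. The set $\E$ is always meager by Stechkin's theorem \cite{Ste63}, and a recent result of Wang \cite{Wan26} on convex functions implies that the optimal value is twice G\^ateaux differentiable on a dense set. Neither statement provides a single datum around which the problem remains uniquely solvable, which is what one needs when the data are known only up to a tolerance. The question is thus whether $\E$ is nowhere dense, dense, or something in between. Known uniqueness criteria, such as those of \cite{AADH16,AADH19}, require a small adjoint state and a structural condition on $f$ and do not decide this.

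We settle the question for all problems covered by Assumption~\ref{ass}. Let $\Sigma$ be the set of all $s\in\R$ that have no neighborhood on which $f$ is of class $C^{1,1}$. The decisive property is the following curvature condition: $\Sigma=\emptyset$ and, for some $C>0$ and almost all $s\in\R$,
\begin{equation}\tag{K}\label{K}
|f''(s)|\le
\begin{cases}
\infty\quad\text{(no restriction)}& \text{if } n\in\{2,3\},\\
C\exp(Cs^2)&\text{if } n=4,\\
C(1+|s|)^{(12-n)/(n-4)}&\text{if } 5\le n\le12,\\
0&\text{if } n\ge13.
\end{cases}
\end{equation}
References to \eqref{K} always include the requirement $\Sigma=\emptyset$. Our main result, Theorem~\ref{th:main}, states that $\E$ is nowhere dense if and only if \eqref{K} holds. If \eqref{K} fails and $n\ge4$, then $\E$ is dense in all of $Z$. For $n\le3$, it is dense if and only if $0\in\Sigma$. Whenever $\E$ is dense, the instability found in \cite{CH22} takes a much stronger form: there is no continuous selection of \emph{local} solutions on \emph{any} nonempty open set. This applies to $f(s)=\max(0,s)$, the semilinear example of \cite{CH22}. It also applies to $f(s)=|s|^{1/2}s$ in two and three space dimensions, although the control-to-state map is then continuously differentiable.

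The closest earlier results known to us concern metric projections. Zamfirescu \cite{Zam90} showed that the points with several nearest points are dense for a typical compact set in Euclidean space of dimension at least two. Santilli \cite{San21} showed that they can be dense in an open set even for a hypersurface of class $C^{1,1}$. So the sufficiency of \eqref{K} is not a matter of smoothness alone, and our proof uses the differential equation. (For $f\in C^2$ and $n\le3$, a standard implicit function argument would do.) For the necessity, we show that any continuous branch of local solutions has to pass through states of a prescribed shape near a given point, and that certain shapes are never locally optimal. The first step rests on Schauder's fixed point theorem, a classical tool in the theory of Chebyshev sets, cf.\ \cite{Vla61}.

Section~\ref{sec:2} collects basic properties of \eqref{P}. Section~\ref{sec:3} contains the negative results. In Section~\ref{sec:4}, we prove the positive result, complete the classification, and draw two consequences. Sections~\ref{sec:5} and~\ref{sec:6} give examples and comment on the limits of the analysis.

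\section{Existence of Solutions and Optimality Conditions}\label{sec:2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $H$, and $c,C$ for positive constants that may change from line to line. The operators $\nabla$ and $\Delta$ act on the space variables, whereas a point $x\in D$ includes the time in the parabolic case. In the elliptic case, we put $A_*:=A$ and $X_*:=X$. In the parabolic case, $A_*:=-\partial_t-\Delta$, and $X_*$ is defined like $X$ with $y(T)=0$ in place of $y(0)=0$.

The following linear facts are classical, see \cite{GT01,LSU68}. The maps $A\colon X\to H$ and $A_*\colon X_*\to H$ are isomorphisms, and their inverses preserve nonnegativity and boundedness of functions. For $v\in X$ and $w\in X_*$, we have
\[
(Av,w)=(v,A_*w),\qquad (Av,v)\ge c\|v\|^2,\qquad (A_*w,w)\ge c\|w\|^2.
\]
We use the Hilbert norms $\|v\|_X:=\|Av\|$ and $\|w\|_{X_*}:=\|A_*w\|$. Both spaces embed compactly into $H$, compactly into $C(\overline D)$ if $n\le3$, and continuously into $L^{2n/(n-4)}(D)$ if $n\ge5$. They admit bounded extension operators into the space
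\begin{equation}\label{W}
W:=\{v\mid m\hat v\in L^2\},\qquad m:=1+|\xi|^2\quad\text{or}\quad m:=1+|\xi|^2+|\tau|,
\end{equation}
on $\R^d$ or $\R^{1+d}$, respectively. If $n=4$, the Hausdorff--Young and H\"older inequalities give $\|v\|_{L^p}\le C\|1/m\|_{L^{2p/(p-2)}}\|v\|_W\le C\sqrt p\,\|v\|_W$ for $2<p<\infty$. Summing the exponential series yields Trudinger's inequality
\begin{equation}\label{trud}
\int_D\exp(v^2)\dd x\le C\qquad\text{if } n=4\text{ and }\|v\|_X\le c.
\end{equation}

Fix a continuous nondecreasing function $\ell$ with
\[
|f(s)-f(t)|\le\ell(\max(|s|,|t|))\,|s-t|\qquad\forall s,t\in\R,
\]
where $\ell(s)=C(1+s)^a$ if $n\ge4$. Let $V:=C(\overline D)$ if $n\le3$ and $V:=L^{2a+2}(D)$ otherwise. Subcriticality has the following consequence:
\begin{equation}\label{comp}
\begin{gathered}
X\text{ and }X_*\text{ embed compactly into }V,\text{ and}\\
(y,v)\mapsto(f(y),\ell(|y|)|v|)\text{ is continuous from }V^2\text{ to }H^2.
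\end{gathered}
\end{equation}
Moreover, $\|\ell(|y|)v\|\le C\|v\|_V$ for $y$ in bounded subsets of $V$.

Put $F(y):=Ay+f(y)$. Truncating $f$ and integrating by parts gives $(Ay,f(y))\ge0$ and hence $\|y\|_X\le\|F(y)\|$. The map $F\colon X\to H$ is injective by monotonicity and surjective by Schaefer's fixed point theorem. By \eqref{comp}, it is a homeomorphism with a weak-to-weak continuous inverse. So \eqref{P} belongs to the class studied in \cite{CH22}, and its local and global solutions correspond to the local and global minimizers of
\[
J_z(y):=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|F(y)-u_d\|^2,\qquad y\in X.
\]
We call these minimizers \emph{solutions for $z$}. A \emph{continuous selection} on an open set $O\subset Z$ is a continuous map $O\to X$ that assigns a solution to each datum. Asking for continuity of the controls in $H$ would be equivalent.

\begin{proposition}[Existence and Compactness]\label{pr:ex}
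If $z_k\to z$ in $Z$ and $J_{z_k}(y_k)-\inf J_{z_k}\to0$, then a subsequence of $\{y_k\}$ converges in $X$ to a global solution for $z$. In particular, global solutions exist, and they form a continuous selection on every open set that does not meet $\E$.
\end{proposition}

\begin{proof}
The sequence is bounded in $X$, so a subsequence converges weakly to some $y$. By \eqref{comp}, $y_k\to y$ and $f(y_k)\to f(y)$ in $H$. For every $v\in X$,
\[
J_z(y)\le\liminf J_{z_k}(y_k)\le\limsup J_{z_k}(y_k)\le J_z(v).
\]
Thus $y$ is a global solution. The choice $v=y$ shows that $F(y_k)-u_{d,k}$ converges weakly and with converging norms to $F(y)-u_d$. Hence $Ay_k\to Ay$ in $H$.
\end{proof}

\begin{lemma}[Adjoint Equation]\label{le:adj}
Let $y$ be a local solution for $z$. Then its \emph{residual} $q:=F(y)-u_d$ belongs to $X_*$, and
\begin{equation}\label{adj}
\nu(A_*q+\chi q)=y_d-y
\end{equation}
for a measurable $\chi$ with $0\le\chi\le\ell(|y|)$. If $f\in C^1(\R)$, one can take $\chi=f'(y)$. The operator $A+\chi\colon X\to H$ is an isomorphism. Finally, $q$ stays bounded in $X_*$ when $(z,y)$ stays bounded in $Z\times X$.
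\end{lemma}

\begin{proof}
For $h\in X$ and $t>0$, monotonicity gives
$q\,(f(y+th)-f(y))\le t\,\ell(|y|+t|h|)(qh)^+$.
Dividing $J_z(y+th)-J_z(y)\ge0$ by $t$ and letting $t\to0$, we obtain
\[
\Lambda(h):=\nu^{-1}(y_d-y,h)-(q,Ah)\le\int_D(\ell(|y|)qh)^+\dd x\qquad\forall h\in X.
\]
So $\Lambda(h)$ depends only on $\ell(|y|)qh\in L^1(D)$. The Hahn--Banach theorem, applied with the sublinear functional $w\mapsto\int_Dw^+\dd x$ on $L^1(D)$, yields $0\le\chi\le\ell(|y|)$ with $\Lambda(h)=(q,\chi h)$ for all $h$. If $f\in C^1(\R)$, differentiation gives this identity with $\chi=f'(y)$.

The operators $A+\chi$ and $A_*+\chi$ are injective, as $\chi\ge0$, and compact perturbations of isomorphisms. They are therefore isomorphisms. The solution $\tilde q\in X_*$ of \eqref{adj} satisfies $(q-\tilde q,(A+\chi)h)=0$ for all $h\in X$, so $q=\tilde q$. The last claim follows from \eqref{adj} and Ehrling's inequality $\|\chi q\|\le C\|q\|_V\le\frac12\|q\|_{X_*}+C\|q\|$.
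\end{proof}

\section{Dense Nonuniqueness and Instability}\label{sec:3}

In the elliptic case, $B_r(x_0)$ is the open ball of radius $r$ around $x_0$. In the parabolic case, it is the open cylinder with center $x_0$, spatial radius $r$, and length $2r^2$ in time. Fix $\phi\in C_c^\infty(B_2(0))$ with $0\le\phi\le1$ and $\phi=1$ on $B_1(0)$. Given $x_0$, let $\phi_r$ be the rescaled copy that is supported in $B_{2r}(x_0)$ and equals one on $B_r(x_0)$. If $B_{2r}(x_0)\subset D$, then
\begin{equation}\label{scal}
\|\phi_r\|=cr^{n/2},\qquad \|\phi_r\|_X+\|\phi_r\|_{X_*}=Cr^{(n-4)/2}.
\end{equation}
We measure the curvature of $f$ with the following notion.

\begin{definition}[Bend]
A triple $(s,\sigma,\kappa)\in\R\times\{\pm1\}\times(0,\infty)$ is a bend of $f$ if
$\sigma\,(f(s+\tau)+f(s-\tau)-2f(s))\le-\kappa\tau^2$ for all sufficiently small $|\tau|$.
\end{definition}

\begin{lemma}[Bends Detect Curvature]\label{le:bend}
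Let $I$ be an open interval and $\kappa>0$. If there is no bend $(s,\sigma,\kappa)$ with $s\in I$, then $f\in C^{1,1}(I)$ and $|f''|\le\kappa$ a.e.\ in $I$.
\end{lemma}

\begin{proof}
If $s\mapsto\sigma f(s)+\kappa s^2/2$ were not convex on $I$, it would have an interior local maximum after subtraction of an affine function, and this point would give a bend. It is thus convex for both signs. Hence $-\kappa\le f''\le\kappa$ in the sense of distributions.
\end{proof}

The next lemma identifies the shapes that are never optimal. It is a quantitative version of the sign condition in the strong stationarity system of \cite{CMWC18}.

\begin{lemma}[Obstruction to Optimality]\label{le:obs}
Let $(s,\sigma,\kappa)$ be a bend and let $y$ be a local solution with residual $q$. Suppose that $y=s$ and $\sigma q\ge\mu>0$ a.e.\ on some $B_r(x_0)\subset D$ with $r\le1$. Then
\[
\kappa\mu\le C\big(r^{-4}+\ell(|s|+1)^2\big),
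\]
where $C$ depends only on $\phi$ and $\nu$.
\end{lemma}

\begin{proof}
Put $h:=\phi_{r/2}$. Then $F(y\pm th)-F(y)=\pm tAh+f(s\pm th)-f(s)$. For small $t>0$, expanding the squares gives
\begin{align*}
0&\le J_z(y+th)+J_z(y-th)-2J_z(y)\\
&\le t^2\|h\|^2+\nu t^2\big(\|Ah\|+\ell(|s|+1)\|h\|\big)^2\\
&\qquad+\nu\int_Dq\,\big(f(s+th)+f(s-th)-2f(s)\big)\dd x.
\end{align*}
The integral is at most $-\kappa\mu t^2\|h\|^2$, and $\|Ah\|\le Cr^{-2}\|h\|$ by \eqref{scal}.
\end{proof}

To produce such shapes, we need to know that a function can be altered near a point at little cost. Given $x_0\in\overline D$, let $\Pi_r$ be the orthogonal projection in $X$ onto the closed subspace of all functions that vanish on $B_r(x_0)\cap D$. Define $\Pi_{*,r}$ in $X_*$ in the same way.

\begin{lemma}[Cutting Out a Point]\label{le:cut}
Let $v\in X$. We have $\Pi_rv\to v$ as $r\to0$ in each of the following cases:
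\begin{enumerate}[label=(\alph*)]
\item $n\ge4$ and $x_0\in D$;
\item $n\le3$ and $x_0\in\partial\Omega$, respectively $x_0\in(0,T)\times\partial\Omega$;
\item $n\le3$, $x_0\in D$, and $v(x_0)=0$.
\end{enumerate}
The convergence is uniform on compact sets of such $v$. The same holds in $X_*$.
\end{lemma}

\begin{proof}
Consider a continuous linear functional on the space $W$ in \eqref{W} that annihilates all functions vanishing near the origin. It is a distribution supported in $\{0\}$, so its Fourier transform is a polynomial $P$, and $P/m\in L^2$. Suppose that $P\ne0$ has degree $k$, where $\tau$ is counted twice. By scaling, the integral of $|P/m|^2$ over $\{R^2\le m-1\le4R^2\}$ is at least $cR^{2k+n-4}$ for large $R$. Hence $2k+n<4$. So the functional is zero if $n\ge4$, and it is a multiple of the Dirac measure if $n\in\{2,3\}$. By the Hahn--Banach theorem, the functions vanishing near the origin are dense in $W$ in the first case and in $\{v\in W\mid v(0)=0\}$ in the second.

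In cases (a) and (c), localizing with cutoff functions now shows that $v$ is a limit in $X$ of functions that vanish near $x_0$. In case (b), we localize, flatten $\partial\Omega$ by a $C^2$-diffeomorphism, and extend by odd reflection. This gives an element of $W$ that is zero at the origin. We approximate it as above, take odd parts, cut off, and transform back, with the same conclusion. Thus $\Pi_rv\to v$. Uniformity on compact sets follows from $\|\Pi_r\|\le1$.
\end{proof}

The following result is the key step. Its point is that neither $\delta$ nor $r_0$ depends on the prescribed functions.

\begin{proposition}[Continuous Branches Attain All Small Shapes]\label{pr:shape}
Let $z\mapsto y(z)$ be a continuous selection of local solutions on a nonempty open set $O\subset Z$, with residuals $q(z)$. Let $x_0$ be as in Lemma~\ref{le:cut}(a) or (b). Then there are $\delta,r_0>0$ such that, for all $\sigma\in\{\pm1\}$, $b\in X$, and $b_*\in X_*$ with $\|b\|_X\le\delta$ and $\|b_*\|_{X_*}\le\delta$, some $z\in O$ satisfies
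\[
y(z)=b\quad\text{and}\quad\sigma q(z)\ge b_*\qquad\text{a.e.\ on }B_{r_0}(x_0)\cap D.
\]
\end{proposition}

\begin{proof}
It suffices to treat each sign $\sigma$ separately. Fix $z^0=(y_d^0,u_d^0)\in O$ and consider the data
\[
z=z^0+(\sigma\nu A_*w,\,Av),\qquad (v,w)\in\mathcal B:=\{\|v\|_X\le2\delta\}\times\{\|w\|_{X_*}\le2\delta\}.
\]
Choose $\delta$ so small that these data lie in $O$ and that $y=y(z)$ is bounded in $X$ on $\mathcal B$. Then $q=q(z)$ is bounded in $X_*$ by Lemma~\ref{le:adj}. It is continuous with values in $H$, and therefore with values in $V$. Define
\begin{align*}
K(v,w)&:=A^{-1}\big(u_d^0+q-f(y)\big),\\
K_*(v,w)&:=A_*^{-1}\big(\sigma\nu^{-1}(y_d^0-y)-\ell(|y|)|q|\big).
\end{align*}
By \eqref{comp}, the maps $K\colon\mathcal B\to X$ and $K_*\colon\mathcal B\to X_*$ are continuous and have relatively compact ranges. The definition of $q$, equation \eqref{adj}, and the positivity of $A_*^{-1}$ give
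\[
y=v+K(v,w),\qquad \sigma q\ge w+K_*(v,w).
\]
(Passing to an inequality removes the multiplier $\chi$, which need not depend continuously on the data.) By Lemma~\ref{le:cut}, there is $r_0>0$ with $\|(I-\Pi_{r_0})K\|_X\le\delta$ and $\|(I-\Pi_{*,r_0})K_*\|_{X_*}\le\delta$ on $\mathcal B$. The map
\[
(v,w)\mapsto\big(b-(I-\Pi_{r_0})K(v,w),\ b_*-(I-\Pi_{*,r_0})K_*(v,w)\big)
\]
thus sends $\mathcal B$ continuously into a compact subset of $\mathcal B$. By Schauder's theorem, it has a fixed point. There we have $y=b+\Pi_{r_0}K$ and $\sigma q\ge b_*+\Pi_{*,r_0}K_*$, and the projected terms vanish on $B_{r_0}(x_0)\cap D$.
\end{proof}

Combining this with the obstruction in Lemma~\ref{le:obs}, we obtain:

\begin{theorem}[One Continuous Branch Bounds the Curvature]\label{th:nec}
Suppose that some nonempty open subset of $Z$ carries a continuous selection of local solutions. If $n\ge4$, then \eqref{K} holds. If $n\le3$, then $0\notin\Sigma$.
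\end{theorem}

\begin{proof}
Take $x_0,\delta,r_0$ as in Proposition~\ref{pr:shape}, with $r_0\le1$, and let $(s,\sigma,\kappa)$ be any bend. The constants below do not depend on it. Suppose that $\psi\in C_c^\infty(D)$ equals one on some $B_r(x_1)\subset B_{r_0}(x_0)\cap D$. Proposition~\ref{pr:shape} with $b=s\psi$ and $b_*=\mu\psi$ and Lemma~\ref{le:obs} show that, for $\mu>0$,
\begin{equation}\label{key}
|s|\le\mu\le\frac{\delta}{\|\psi\|_X+\|\psi\|_{X_*}}
\quad\Longrightarrow\quad
\kappa\mu\le C\big(r^{-4}+\ell(|s|+1)^2\big).
\end{equation}

If $n\le3$, fix any such $\psi$ and $r$ and let $\mu$ be the upper bound in \eqref{key}. Then $\kappa$ is bounded over all bends with $|s|<\mu$, and Lemma~\ref{le:bend} gives $0\notin\Sigma$.

If $n\ge4$, we take $x_1=x_0$ and may assume that $B_{2r_0}(x_0)\subset D$.

\emph{The case $n=4$.} Let $\psi:=N^{-1}\sum_{j=1}^N\phi_{2^{-j}r_0}$ and $r:=2^{-N}r_0$. The derivatives of the summands are nonzero on disjoint sets, so $\|\psi\|_X+\|\psi\|_{X_*}\le CN^{-1/2}$ by \eqref{scal}. Hence \eqref{key} applies with $\mu=1+|s|$ and some $N\le C\mu^2$. This gives $\kappa\le C\exp(Cs^2)$.

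\emph{The case $5\le n\le12$.} By \eqref{scal}, we can apply \eqref{key} with $\mu=1+|s|$, $\psi=\phi_r$, and $r=c\mu^{-2/(n-4)}$ for a small $c$. Since $2a<8/(n-4)$, we obtain $\kappa\mu\le C\mu^{8/(n-4)}$, that is, $\kappa\le C(1+|s|)^{(12-n)/(n-4)}$.

In both cases, \eqref{K} follows by applying Lemma~\ref{le:bend} on intervals of length one.

\emph{The case $n\ge13$.} For all small $r$, we can apply \eqref{key} with $\psi=\phi_r$ and $\mu=cr^{-(n-4)/2}$. As $(n-4)/2>4$, letting $r\to0$ contradicts $\kappa>0$. So $f$ has no bends, and $f''=0$ by Lemma~\ref{le:bend}.
\end{proof}

For $n\le3$, the states are continuous, and a singular point $s_0\ne0$ of $f$ matters only if the solution reaches this value. We now show that it then has the same effect.

\begin{theorem}[Nonuniqueness Is Dense Somewhere]\label{th:somewhere}
If $n\le3$ and $\Sigma\ne\emptyset$, then $\E$ is dense in a nonempty open subset of $Z$.
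\end{theorem}

\begin{proof}
Let $s_0\in\Sigma$. By Lemma~\ref{le:bend}, there are a sign $\sigma$ and bends $(s_k,\sigma,\kappa_k)$ with $s_k\to s_0$ and $\kappa_k\to\infty$.

\emph{Step 1: Choice of the open set.} Fix $x_0\in D$, a spatial unit vector $e$, and $y^*\in C_c^\infty(D)$ with $y^*(x_0+\theta e)=s_0+\theta$ for small $|\theta|$. Let $\varrho\le1$ be so small that this holds for $|\theta|\le\varrho$ and that $B_{2\varrho}(x_0)\subset D$. For $\eta>0$, put
\[
z^*:=(y^*+\sigma\nu\eta A_*\phi_\varrho,\ F(y^*)).
\]
For $\eta=0$, the only global solution would be $y^*$. If $\eta$ is small, depending on $\varrho$, then Proposition~\ref{pr:ex} shows that every global solution $y$ for $z^*$ satisfies $\|y-y^*\|_{L^\infty}<\varrho/8$. In particular, the constants below are independent of $\varrho$ and $\eta$.

Let $h:=y-y^*$. The residual is $q=F(y)-F(y^*)$. Monotonicity gives $\|h\|\le C\|q\|$, and hence $\|h\|_X\le C\|q\|$. The inequality $J_{z^*}(y)\le J_{z^*}(y^*)$ gives $\frac12\|q\|^2\le\sigma\eta(\phi_\varrho,Ah)$. So $\|q\|+\|h\|\le C\eta\|\phi_\varrho\|$, and \eqref{adj} yields
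\[
\|q-\sigma\eta\phi_\varrho\|_{L^\infty}\le C\|q-\sigma\eta\phi_\varrho\|_{X_*}=C\|\nu^{-1}h+\chi q\|\le C\eta\varrho^{n/2}.
\]
Fixing first $\varrho$ and then $\eta$ small enough, we achieve that
\begin{equation}\label{open}
\|y-y^*\|_{L^\infty}<\varrho/8\qquad\text{and}\qquad\sigma q>\eta/2\ \text{ on }\overline{B_\varrho(x_0)}
\end{equation}
for all global solutions for $z^*$. By Proposition~\ref{pr:ex}, Lemma~\ref{le:adj}, and \eqref{comp}, these strict inequalities persist for all global solutions for data in an open neighborhood $O$ of $z^*$.

\emph{Step 2: Flattening at a movable point.} Suppose that $\E$ misses a neighborhood of some $z^0\in O$. For small $\delta$, the global solution $y$ for $z^0+(0,Av)$ is then a bounded continuous function of $v\in\mathcal B:=\{\|v\|_X\le\delta\}$ and satisfies \eqref{open}. We may assume that $\|v\|_{L^\infty}\le\varrho/8$ on $\mathcal B$. As in the proof of Proposition~\ref{pr:shape}, $y=v+K(v)$ with a continuous map $K\colon\mathcal B\to X$ of relatively compact range. We have $\|K(v)-y^*\|_{L^\infty}\le\varrho/4$.

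For $\theta\in\Theta:=[-\varrho/2,\varrho/2]$, let $x_\theta:=x_0+\theta e$ and
\begin{align*}
N(v,\theta)&:=\phi_{\varrho/4}\cdot\big(K(v)(\,\cdot+\theta e)-K(v)(x_\theta)\big),\\
R(v,\theta)&:=\big[\phi_{\varrho/4}\cdot(I-\Pi_r)N(v,\theta)\big](\,\cdot-\theta e),
\end{align*}
where $\phi_{\varrho/4}$ and $\Pi_r$ refer to $x_0$. Both maps are continuous into $X$ with relatively compact range, and $N(v,\theta)$ vanishes at $x_0$. By Lemma~\ref{le:cut}(c), we can fix $r\le\varrho/4$ with $\|R\|_X\le\delta$ on $\mathcal B\times\Theta$. By construction,
\[
K(v)-R(v,\theta)=K(v)(x_\theta)\qquad\text{on }B_r(x_\theta).
\]

Let $k$ be so large that $|s_k-s_0|<\varrho/4$. By Schauder's theorem, the map
\[
(v,\theta)\mapsto\big(-R(v,\theta),\ \operatorname{proj}_\Theta(\theta+s_k-K(v)(x_\theta))\big)
\]
has a fixed point in $\mathcal B\times\Theta$. Since $K(v)(x_{-\varrho/2})<s_k<K(v)(x_{\varrho/2})$, its second component is not an endpoint of $\Theta$. So $K(v)(x_\theta)=s_k$, and the associated solution equals $s_k$ on $B_r(x_\theta)\subset B_\varrho(x_0)$. Lemma~\ref{le:obs} and \eqref{open} now bound $\kappa_k$ independently of $k$, a contradiction.
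\end{proof}

\section{Generic Well-Posedness and the Classification}\label{sec:4}

Under \eqref{K}, the function $f''$ is merely measurable, so $J_z$ need not be twice differentiable. We first show that optimal states generically have no flat parts, and then that the roughness of $f''$ is harmless at such states.

\begin{lemma}[Generic Absence of Flat Parts]\label{le:flat}
There is a dense set of $u_d\in H$ such that, for all $y_d\in H$, every local solution $y$ satisfies $\nabla y\ne0$ a.e.\ in $D$.
\end{lemma}

\begin{proof}
Let $\mathcal K_k$ be the closure in $X$ of $\{A^{-1}(q-f(y))\mid\|y\|_X,\|q\|_{X_*}\le k\}$. This set is compact by \eqref{comp}. Define
\[
\mathcal N_k:=\big\{v\in X\ \big|\ |\{\Delta(v+w)=0\}|\ge1/k\text{ for some }w\in\mathcal K_k\big\}.
\]
Put $\Xi_\varepsilon(s):=(1-|s|/\varepsilon)^+$. The function $G\mapsto|\{G=0\}|=\inf_{\varepsilon>0}\int_D\Xi_\varepsilon(G)\dd x$ is upper semicontinuous on $H$, so $\mathcal N_k$ is closed.

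Suppose that $v$ is an interior point of $\mathcal N_k$. Choose $\zeta\in C_c^\infty(D)$ that equals one on an open set whose complement in $D$ has measure at most $1/(2k)$. Let $x^1$ be the first spatial coordinate. For a small fixed $\eta>0$, all functions $v+\eta j^{-2}\zeta\sin(jx^1)$, $j\in\mathbb N$, lie in $\mathcal N_k$. Let $w_j\in\mathcal K_k$ be associated with them. Along a subsequence, $w_j\to w$ in $X$, and periodic averaging gives
\[
\frac1{2k}\le\int_D\Xi_\varepsilon\big(\Delta(v+w_j)-\eta\sin(jx^1)\big)\dd x
\to\int_D\frac1{2\pi}\int_0^{2\pi}\Xi_\varepsilon\big(\Delta(v+w)-\eta\sin\theta\big)\dd\theta\dd x.
\]
(As $\Xi_\varepsilon$ is Lipschitz, it suffices to check this limit with a fixed simple function in place of $\Delta(v+w_j)$.) The right-hand side tends to zero as $\varepsilon\to0$, a contradiction.

By Baire's theorem, the $u_d$ with $A^{-1}u_d\notin\bigcup_k\mathcal N_k$ are dense in $H$. By Lemma~\ref{le:adj}, every local solution lies in $A^{-1}u_d+\mathcal K_k$ for all large $k$. For these $u_d$, it thus satisfies $\Delta y\ne0$ a.e. Since $\Delta y=0$ a.e.\ on $\{\nabla y=0\}$, the claim follows.
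\end{proof}

The first part of the next proof is a variant of known results on the convergence of image measures, cf.\ \cite{ABP99}.

\begin{lemma}[Continuity of the Curvature Term]\label{le:cont}
Let $n\le12$, let \eqref{K} hold, and let $g$ be a locally bounded Borel representative of $f''$ that obeys the bound in \eqref{K} everywhere. Let $v_k\to\bar y$ in $X$ and $q_k\to\bar q$ in $X_*$, where $\nabla\bar y\ne0$ a.e. Then $h\mapsto\int_D\bar qg(\bar y)h^2\dd x$ is a bounded quadratic form on $X$, and
\[
\sup_{\|h\|_X\le1}\int_D|q_kg(v_k)-\bar qg(\bar y)|\,h^2\dd x\to0.
\]
\end{lemma}

\begin{proof}
We first prove that $g(v_k)\to g(\bar y)$ in measure. For this, we may assume that $g$ has compact support, since the sets $\{|v_k|>R\}$ have uniformly small measure for large $R$. Let $\tilde g\in C_c(\R)$, $\beta:=|g-\tilde g|$, and $\Gamma(s):=\int_0^s\beta$. For $v\in X$, the chain rule for Lipschitz functions gives
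\[
\int_D\beta(v)|\nabla v|^2\dd x=-\int_D\Gamma(v)\Delta v\dd x\le C\|\beta\|_{L^1(\R)}\|v\|_X.
\]
Since $\beta$ is bounded, $|\nabla v_k|^2\to|\nabla\bar y|^2$ in $L^1(D)$, and $\tilde g(v_k)\to\tilde g(\bar y)$ in measure, it follows that
\[
\limsup_{k\to\infty}\int_D|g(v_k)-g(\bar y)|\,|\nabla\bar y|^2\dd x\le2C\|\beta\|_{L^1(\R)}\|\bar y\|_X.
\]
The right-hand side can be made arbitrarily small, and $|\nabla\bar y|>0$ a.e. This proves the convergence in measure.

If $n\le3$, all functions involved are uniformly bounded, and the lemma follows.

If $5\le n\le12$, let $p:=2n/(n-4)$. The exponent in \eqref{K} equals $p-3$. The majorants $C|q_k|(1+|v_k|)^{p-3}$ converge in $L^{p/(p-2)}(D)$, so $q_kg(v_k)\to\bar qg(\bar y)$ in this space by Vitali's theorem. It remains to note that $h^2$ is bounded in the dual space $L^{p/2}(D)$.

If $n=4$, choose a bounded function $\tilde y\in X$ close to $\bar y$, which is possible because $A^{-1}L^\infty(D)$ is dense in $X$. We have $v_k^2\le2\tilde y^2+2(v_k-\tilde y)^2$. By \eqref{K} and \eqref{trud}, $g(v_k)$ is thus bounded in $L^6(D)$ for large $k$. Hence $q_kg(v_k)$ is bounded in $L^3(D)$ and converges in $L^2(D)$, while $h^2$ is bounded in $L^2(D)$.
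\end{proof}

\begin{theorem}[Well-Posedness on an Open Dense Set]\label{th:suf}
If \eqref{K} holds, then there is an open dense subset of $Z$ on which the global solution is unique and depends locally Lipschitz continuously on the datum, with values in $X$.
\end{theorem}

\begin{proof}
If $n\ge13$, then $f$ is linear, $J_z$ is a strongly convex quadratic functional, and the claim is clear. Let $n\le12$ and let $g$ be as in Lemma~\ref{le:cont}. The map $y\mapsto f'(y)$ is continuous from $V$ to $C(\overline D)$ or $L^{(2a+2)/a}(D)$, respectively. So $F\colon X\to H$ is continuously differentiable with $F'(y)=A+f'(y)$.

Let $O\subset Z$ be nonempty and open. By Lemma~\ref{le:flat}, there is $z\in O$ with a global solution $\bar y$ such that $\nabla\bar y\ne0$ a.e. Let $q$ be its residual. For $w\in X_*$, put
\[
Q_w(h):=\|h\|^2+\nu\|F'(\bar y)h\|^2+\nu\int_Dw\,g(\bar y)h^2\dd x.
\]
Equation \eqref{adj} and Taylor's formula give
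\begin{align*}
0\le J_z(\bar y+th)-J_z(\bar y)&=\frac{t^2}2\|h\|^2+\frac\nu2\|F(\bar y+th)-F(\bar y)\|^2\\
&\quad+\nu t^2\int_0^1(1-\theta)\int_Dq\,g(\bar y+\theta th)h^2\dd x\dd\theta.
\end{align*}
Dividing by $t^2$ and using Lemma~\ref{le:cont}, we find that $Q_q\ge0$.

We now move the datum towards the solution, a classical device that is also used in \cite{CH22}. Let $z^1:=(\bar y,F(\bar y))$ and $\bar z:=(1-\lambda)z+\lambda z^1$, where $\lambda\in(0,1)$ is so small that $\bar z\in O$. Then
\begin{equation}\label{seg}
J_{\bar z}=(1-\lambda)J_z+\lambda J_{z^1}+\text{const}.
\end{equation}
So $\bar y$ is the only global solution for $\bar z$. Its residual is $\bar q=(1-\lambda)q$, and, as $F'(\bar y)$ is an isomorphism,
\begin{equation}\label{coerc}
Q_{\bar q}(h)=(1-\lambda)Q_q(h)+\lambda Q_0(h)\ge c\|h\|_X^2\qquad\forall h\in X.
\end{equation}

We claim that any global solutions for any two data near $\bar z$ satisfy a Lipschitz estimate with a fixed constant. This includes uniqueness and proves the theorem. If the claim is false, then there are $z_k,\tilde z_k\to\bar z$ with global solutions $y_k,\tilde y_k$ such that
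\[
t_k:=\|\tilde y_k-y_k\|_X>k\|\tilde z_k-z_k\|_Z.
\]
By Proposition~\ref{pr:ex}, $y_k$ and $\tilde y_k$ converge to $\bar y$ in $X$. The residuals $q_k$ and $\tilde q_k$ converge to $\bar q$ in $H$ and are bounded in $X_*$. They therefore converge in $V$ and, by \eqref{adj}, in $X_*$. With $h_k:=(\tilde y_k-y_k)/t_k$, we have $(\tilde q_k-q_k)/t_k=F'(\bar y)h_k+o(1)$ in $H$. Subtracting the two adjoint equations and testing with $h_k/t_k$ yields
\[
\|h_k\|^2+\nu\Big(\frac{\tilde q_k-q_k}{t_k},F'(\tilde y_k)h_k\Big)+\nu\int_0^1\!\int_Dq_k\,g(y_k+\theta t_kh_k)h_k^2\dd x\dd\theta=o(1).
\]
Lemma~\ref{le:cont} applies to $y_k+\theta_kt_kh_k$ for every choice of $\theta_k\in[0,1]$, and hence uniformly in $\theta$. So $Q_{\bar q}(h_k)\to0$. Since $\|h_k\|_X=1$, this contradicts \eqref{coerc}.
\end{proof}

We can now state the main result. Every $f$ in Assumption~\ref{ass} falls under exactly one of its three cases.

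\begin{theorem}[Classification]\label{th:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{K} holds, then $\E$ is nowhere dense. On an open dense subset of $Z$, the global solution is unique and a locally Lipschitz function of the datum.
\item If $n\ge4$ and \eqref{K} fails, or if $n\le3$ and $0\in\Sigma$, then $\E$ is dense in $Z$. No nonempty open subset of $Z$ carries a continuous selection of local solutions.
\item If $n\le3$, $\Sigma\ne\emptyset$, and $0\notin\Sigma$, then $\E$ is dense in one nonempty open set and disjoint from another.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{th:suf}. Part (ii) follows from Theorem~\ref{th:nec} and Proposition~\ref{pr:ex}. The first half of (iii) is Theorem~\ref{th:somewhere}. For the second, choose a nondecreasing $\tilde f\in C^{1,1}(\R)$ that agrees with $f$ on some interval $[-\varepsilon,\varepsilon]$. For $z=0$, the problems with $f$ and $\tilde f$ both have the unique global solution $0$. By Proposition~\ref{pr:ex}, all global solutions of both problems satisfy $\|y\|_{L^\infty}<\varepsilon$ for $z$ near $0$. The two solution sets thus coincide for these $z$, and Theorem~\ref{th:suf} applies to $\tilde f$.
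\end{proof}

The classification does not depend on $\nu$. We use this to show that, in case (ii), it typically suffices to vary the desired state. We also show that growth conditions, and hence all second-order sufficient conditions that imply them, then fail for typical data.

\begin{corollary}[Consequences of Dense Nonuniqueness]\label{co}
In case (ii) of Theorem~\ref{th:main}, the following is true.
\begin{enumerate}[label=(\roman*)]
\item For all $u_d$ outside a meager subset of $H$, the set $\{y_d\mid(y_d,u_d)\in\E\}$ is dense in $H$.
\item For all $z$ outside a meager subset of $Z$, the global solution $\bar y$ is unique, but there are no $c,p>0$ with $J_z(y)\ge J_z(\bar y)+c\|y-\bar y\|^p$ for all $y$ near $\bar y$ in $X$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\mathcal B\subset H$ be a closed ball with center $y_d^0$ and radius $2\varrho$. Let $\mathcal N$ be the set of all $u_d$ for which $\mathcal B\times\{u_d\}$ misses $\E$. As $H$ is separable, it suffices to show that $\mathcal N$ is nowhere dense. Suppose that it is dense in an open ball $U$. The global solutions $y$ for data in $\mathcal B\times U$ are bounded in $X$, so there is $\tau>0$ with $\tau\|y\|\le\varrho$ for all of them.

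Let $u_d\in\mathcal N\cap U$ and $\|y_d-y_d^0\|<\varrho$. Write $y(w)$ for the global solution for $(w,u_d)$, $w\in\mathcal B$. The map $w\mapsto y_d-\tau y(w)$ sends $\mathcal B$ continuously into a compact subset of $\mathcal B$. At a fixed point $w$, we have
\[
J_{(y_d,u_d)}(y)+\tfrac\tau2\|y\|^2=J_{(w,u_d)}(y)+\tfrac\tau2\|y-y(w)\|^2+\text{const}\qquad\forall y\in X.
\]
So the left-hand side has a minimizer $\bar y$ and exceeds its minimum by at least $\frac\tau2\|y-\bar y\|^2$. Up to a factor and an additive constant, it is the objective of \eqref{P} with parameter $\nu/(1+\tau)$ and datum $(y_d/(1+\tau),u_d)$. By Proposition~\ref{pr:ex}, the growth property extends to all $u_d\in U$. The problem with parameter $\nu/(1+\tau)$ is thus uniquely solvable on a nonempty open set, contrary to Theorem~\ref{th:main}(ii).

(ii) The data with two global solutions at distance at least $1/k$ form a closed set by Proposition~\ref{pr:ex}. It has no interior points by \eqref{seg}, an identity that holds for every $f$ and every global solution. So $\E$ is meager. Let $G_k$ be the set of all $z$ for which some $\bar y$ satisfies
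\[
J_z(y)\ge J_z(\bar y)+k^{-1}\min(1,\|y-\bar y\|)^k\qquad\forall y\in X.
\]
This set is closed by Proposition~\ref{pr:ex} and misses the dense set $\E$, so it is nowhere dense. Suppose that $z\notin\E$ and that a growth estimate as in (ii) holds on a neighborhood of $\bar y$. Outside this neighborhood, $J_z-J_z(\bar y)$ has a positive infimum, again by Proposition~\ref{pr:ex}. Hence $z\in G_k$ for large $k$.
\end{proof}

\section{Concrete Examples}\label{sec:5}

Applying Theorem~\ref{th:main} only requires an inspection of $f$. In all examples, $\Omega$, $A$, and $n$ are as in Assumption~\ref{ass}.

\begin{example}[Equations with a Kink]
For $f(s)=\max(0,s)$, we have $\Sigma=\{0\}$. The elliptic problem is the one studied in \cite{CMWC18} and \cite[Example 3.2]{CH22}. Case (ii) applies, so nonuniqueness is dense for the elliptic problem if $d\ge2$ and for the parabolic problem if $d\ge1$. For $f(s)=\max(0,s-1)$ and $d\in\{2,3\}$, the elliptic problem falls under case (iii), whereas the parabolic problem falls under case (ii).
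\end{example}

\begin{example}[Power Nonlinearities]
Let $f(s)=|s|^{\gamma-1}s$ with $\gamma>1$ and $(n-4)(\gamma-1)<4$. Then $\E$ is dense if $\gamma<2$ and nowhere dense if $\gamma\ge2$. In particular, the cubic Poisson and heat equations in two and three space dimensions fall under case (i). The control-to-state map is continuously differentiable for all of these $\gamma$.
\end{example}

\begin{example}[Analytic Nonlinearities]
For $f=\arctan$, the set $\E$ is nowhere dense if $n\le12$ and dense if $n\ge13$. Analytic and globally Lipschitz nonlinearities can also cause dense nonuniqueness in three space dimensions. Consider the heat equation with $d=3$ and $f(s)=\int_0^s(2+\sin(\tau^k))\dd\tau$, $k\in\mathbb N$. Here \eqref{K} reads $|f''(s)|\le C(1+|s|)^7$. So $\E$ is nowhere dense if $k\le8$ and dense if $k\ge9$.
\end{example}

\section{Concluding Remarks}\label{sec:6}

By \cite{CH22}, unique solvability of \eqref{P} for all data forces the state equation to be linear. Theorem~\ref{th:main} shows what is forced by unique solvability on a single ball, however small and wherever it lies. For $n\le3$, it is $C^{1,1}$-regularity of $f$ near zero. For $4\le n\le12$, it is condition \eqref{K}, and with it well-posedness on an open dense set. For $n\ge13$, it is again linearity. The number twelve appears because the curvature term $\int_Dqf''(y)h^2\dd x$ is cubic in $(q,h)$, and $X$ embeds into $L^3(D)$ exactly if $n\le12$.

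Some cases are outside our analysis. Density always refers to the norm of $L^2(D)\times L^2(D)$, and we make no claim about stronger topologies. Corollary~\ref{co}(i) covers typical desired controls, but not a prescribed one such as $u_d=0$. We have also not treated supercritical growth, control or state constraints, or the elliptic problem on an interval. In the last of these, first derivatives have point values, and Lemma~\ref{le:cut} fails.

\end{document}
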